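# Tensor Rank and the Cost of Symmetric Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric embedding $\mathbf{sym}(A)=[\,0\ A\,;\,A^T\ 0\,]$ doubles the rank of a matrix. Ragnarsson and Van Loan extended the embedding to real tensors of order $d$ and stated that it multiplies the rank by at least $d$. We ask how small the factor can be, and we find that their bound fails for every $d\ge 3$. There are tensors for which the factor is at most $2+o(1)$ when $d$ is even, at most $2+1/\lfloor (d+1)/4\rfloor+o(1)$ when $d$ is odd, and at most $14/5+o(1)$ when $d=3$. These bounds hold even for the symmetric rank of the embedding. If that symmetric rank is compared with the largest rank of an unfolding of the tensor, then the best constant is exactly $2$ in even order and $2+\Theta(1/d)$ in odd order. For border rank the best constant is exactly $1$ in every order $d\geq 3$. As a by-product, for fixed even $d\ge 4$ the Waring rank of the trace of a product of $d$ variable $n\times n$ matrices is $(2+o(1))n^d$.

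## 1. Introduction

For every real matrix $A$,

$$
\operatorname{rank}\begin{bmatrix}0&A\\ A^T&0\end{bmatrix}=2\operatorname{rank}(A). \tag{1.1}
$$

One explanation for the factor of two is that the block matrix holds two copies of $A$. Another is that its quadratic form is $2u^TAv$, and a product of two linear forms is a difference of two squares.

Ragnarsson and Van Loan [11] carried this embedding over to tensors. Suppose $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ and $N=n_1+\cdots+n_d$. Then $\mathbf{sym}(\mathcal A)\in\mathbb R^{N\times\cdots\times N}$ is a symmetric $d\times\cdots\times d$ block tensor. Its block $\mathbf p$ is the $\mathbf p$-transpose of $\mathcal A$ if $\mathbf p$ is a permutation of $1{:}d$, and is zero otherwise. For the outer product rank they give the bounds

$$
d\cdot\operatorname{rank}(\mathcal A)\ \le\ \operatorname{rank}(\mathbf{sym}(\mathcal A))\ \le\ d!\cdot\operatorname{rank}(\mathcal A). \tag{1.2}
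$$

The right inequality is proved in [11, §6.2] and conjectured to be an equality. The left one is stated there without a written proof.

The largest possible factor is now known. A product of $d$ linear forms is a combination of $2^{d-1}$ powers of linear forms [5], so $d!$ can be replaced by $2^{d-1}$. See [2, Lemma 1.2] for $d=3$. No smaller constant works, because the embedding of a nonzero $1\times\cdots\times1$ tensor is a multiple of the permanent tensor, whose rank is $2^{d-1}$ [6].

This paper is about the smallest possible factor. Since $\mathbf{sym}(\mathcal A)$ holds $d!$ copies of $\mathcal A$, must the factor grow with $d$ at all? We are not aware of any work on this question beyond the statement (1.2).

Write $\operatorname{srank}$ for symmetric rank, which is never smaller than rank. Write $\mu(\mathcal A)$ for the largest rank of any unfolding of $\mathcal A$ into a matrix, so that $\mu(\mathcal A)\le\operatorname{rank}(\mathcal A)$. Define

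$$
c_d=\inf_{\mathcal A}\frac{\operatorname{srank}(\mathbf{sym}(\mathcal A))}{\operatorname{rank}(\mathcal A)},
\qquad
\gamma_d=\inf_{\mathcal A}\frac{\operatorname{srank}(\mathbf{sym}(\mathcal A))}{\mu(\mathcal A)},
$$

where $\mathcal A$ ranges over nonzero real order-$d$ tensors of all sizes. Then $1\le c_d\le\gamma_d$. For $d\ge3$ we prove

$$
\gamma_d=2\quad(d\text{ even}),\qquad\qquad
1+2^{1/d}\le\gamma_d\le 2+\frac1{\lfloor (d+1)/4\rfloor}\quad(d\text{ odd}), \tag{1.3}
$$

and

$$
c_3\le \frac{14}{5}<3=\gamma_3. \tag{1.4}
$$

Thus the left inequality in (1.2) fails by a constant factor in every order $d\ge3$. In even order the embedding can be asymptotically as cheap as it is for matrices. We also prove that the border rank version of $c_d$ equals $1$ for all $d\ge3$. We do not determine $c_d$ itself.

In §2 we reduce the construction of short symmetric expansions to the vanishing of certain moments. The upper bounds in (1.3) follow in §3. The lower bounds are proved in §4, along with a valid replacement for the left half of (1.2). Third-order tensors need a different construction, which is given in §5. Border rank is treated in §6.

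Several of our tools are borrowed. Multiplying sums of variables and then removing the cross terms is Pan's aggregation technique [9]. Padding a sum with a few extra terms so that the cross terms cancel goes back to Schönhage [12], and was used for higher-order tensors by Christandl, Gesmundo, Michałek, and Zuiddam [3]. The combination of adjoined slices and a dimension count in §5 follows Shitov [13, 14]. Other sources are credited where they are used.

The main idea can be seen in order four. Let $e_1,\dots,e_n$ be the columns of $I_n$ and let $\mathbf 1$ be the vector of ones. Define $n+2$ triples by

$$
(\omega_i,a_i,b_i)=
\begin{cases}
(1,\ e_i,\ e_i) & i=1{:}n,\\
(-n/2,\ (2/n)\mathbf 1,\ 0) & i=n+1,\\
(-n/2,\ 0,\ (2/n)\mathbf 1) & i=n+2.
\end{cases}
$$

They satisfy

$$
\sum_i\omega_i=0,\qquad \sum_i\omega_ia_i=\sum_i\omega_ib_i=0,\qquad \sum_i\omega_ia_ib_i^T=I_n. \tag{1.5}
$$

Given $n\times n$ matrices $X_1,\dots,X_4$ and indices $i,j,k,l$, set

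$$
\xi_1=b_i^TX_1a_j,\qquad \xi_2=b_j^TX_2a_k,\qquad \xi_3=b_k^TX_3a_l,\qquad \xi_4=b_l^TX_4a_i .
$$

Then

$$
48\operatorname{trace}(X_1X_2X_3X_4)=\sum_{i,j,k,l=1}^{n+2}\omega_i\omega_j\omega_k\omega_l\Big[(\xi_1+\xi_2+\xi_3+\xi_4)^4-(-\xi_1+\xi_2+\xi_3+\xi_4)^4\Big]. \tag{1.6}
$$

Indeed, the monomial $\xi_1\xi_2\xi_3\xi_4$ produces the trace. Every other monomial in the bracket has total degree at most one in some cyclically adjacent pair of the $\xi$'s. By (1.5) it disappears when we sum over the index that the pair shares.

The tensor of this trace has rank $n^4$, and (1.6) expands its embedding with $2(n+2)^4$ terms. For $n=11$ that is $57122$ terms, whereas (1.2) would require $58564$.

## 2. Moments, Kronecker Products, and Graph Tensors

All tensors are real. We use calligraphic letters for tensors, boldface for index vectors, $\circ$ for the outer product, and $\otimes$ for the Kronecker product of vectors and matrices.

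### 2.1. Ranks and Unfoldings

The rank of $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ is the least length $s$ of an *expansion*

$$
\mathcal A=\sum_{j=1}^s w_j\; c_{j1}\circ\cdots\circ c_{jd},\qquad w_j\in\mathbb R,\quad c_{jk}\in\mathbb R^{n_k}. \tag{2.1}
$$

If $S$ is a nonempty proper subset of $1{:}d$, then the *unfolding* $\mathcal A_S$ is the matrix whose rows are indexed by the modes in $S$ and whose columns are indexed by the other modes. Thus $\mu(\mathcal A)=\max_S\operatorname{rank}(\mathcal A_S)$. The modal unfolding $\mathcal A_{(k)}$ is the case $S=\{k\}$.

The symmetric rank of a symmetric tensor $\mathcal C$ is the least $s$ for which $\mathcal C=\sum_{j=1}^sw_j\,c_j\circ\cdots\circ c_j$. Equivalently, it is the *Waring rank* of the form $\sum_{\mathbf i}\mathcal C(\mathbf i)x(i_1)\cdots x(i_d)$. This is the least number of $d$th powers of linear forms whose real span contains that form.

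Partition $x=[\,u_1;\dots;u_d\,]$ with $u_k\in\mathbb R^{n_k}$. By [11, Lemma 3.3], the form of $\mathbf{sym}(\mathcal A)$ is $d!\,f_{\mathcal A}$, where

$$
f_{\mathcal A}(x)=\sum_{\mathbf i}\mathcal A(\mathbf i)\,u_1(i_1)\cdots u_d(i_d).
$$

Hence $\operatorname{srank}(\mathbf{sym}(\mathcal A))$ is the Waring rank of $f_{\mathcal A}$.

### 2.2. The Moments of an Expansion

A *multidegree* is a vector $\mathbf m=[m_1,\dots,m_d]$ of nonnegative integers with sum $d$. The corresponding *moment* of the expansion (2.1) is

$$
M_{\mathbf m}=\sum_{j=1}^sw_j\;c_{j1}^{\otimes m_1}\otimes\cdots\otimes c_{jd}^{\otimes m_d}.
$$

The moment $M_{\mathbf 1}$ lists the entries of $\mathcal A$. The other moments depend on the expansion. We call the expansion *pure* if $M_{\mathbf m}=0$ for every multidegree $\mathbf m\ne\mathbf 1$.

**Lemma 2.1.** *If $\mathcal A$ has a pure expansion of length $s$, then $\operatorname{srank}(\mathbf{sym}(\mathcal A))\le s$.*

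*Proof.* For any expansion, the multinomial theorem gives

$$
\sum_{j=1}^sw_j\big(c_{j1}^Tu_1+\cdots+c_{jd}^Tu_d\big)^d
=\sum_{\mathbf m}\frac{d!}{m_1!\cdots m_d!}\;M_{\mathbf m}^T\big(u_1^{\otimes m_1}\otimes\cdots\otimes u_d^{\otimes m_d}\big). \tag{2.2}
$$

If the expansion is pure, then the right side is $d!\,f_{\mathcal A}$. ∎

### 2.3. Kronecker Products

If $\mathcal A$ and $\mathcal A'$ have order $d$, then $\mathcal A\boxtimes\mathcal A'$ is the order-$d$ tensor with entry $\mathcal A(\mathbf i)\mathcal A'(\mathbf i')$ in position $((i_1,i_1'),\dots,(i_d,i_d'))$. Up to row and column permutations, its $S$-unfolding is $\mathcal A_S\otimes\mathcal A'_S$. Therefore

$$
\operatorname{rank}\big((\mathcal A\boxtimes\mathcal A')_S\big)=\operatorname{rank}(\mathcal A_S)\operatorname{rank}(\mathcal A'_S). \tag{2.3}
$$

Expansions of lengths $s$ and $s'$ have a *product expansion* of length $ss'$, with weights $w_jw'_{j'}$ and vectors $c_{jk}\otimes c'_{j'k}$. It is an expansion of $\mathcal A\boxtimes\mathcal A'$. The product can be pure when neither factor is.

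**Lemma 2.2.** *If the moment of multidegree $\mathbf m$ vanishes for one of two expansions, then it vanishes for their product.*

*Proof.* The double sum over $j$ and $j'$ factors. Each entry of the moment of the product is an entry of $M_{\mathbf m}$ times an entry of $M'_{\mathbf m}$. ∎

### 2.4. Graph Tensors

Let $G$ be a graph with vertex set $1{:}d$, and give each edge $e$ a positive integer size $n_e$. For $e=\{p,q\}$, let $\mathcal I_e$ be the order-$d$ tensor that is the identity matrix $I_{n_e}$ in modes $p$ and $q$ and has dimension one in all other modes. The *graph tensor* $\mathcal T_G$ is the Kronecker product of the $\mathcal I_e$. See [4]. From §2.3 we have

$$
\operatorname{rank}(\mathcal T_G)\le\prod_en_e,\qquad
\operatorname{rank}\big((\mathcal T_G)_S\big)=\prod_{e:\ |e\cap S|=1}n_e. \tag{2.4}
$$

A slightly longer expansion of $\mathcal T_G$ has few nonzero moments.

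**Lemma 2.3.** *The tensor $\mathcal T_G$ has an expansion of length $\prod_e(n_e+2)$ in which $M_{\mathbf m}=0$ unless*

$$
m_p+m_q\ge2\quad\text{for every edge }\{p,q\}\text{ of }G. \tag{2.5}
$$

*Proof.* Fix $e=\{p,q\}$ and use the triples of (1.5) with $n=n_e$. Take weights $\omega_j$, vectors $a_j$ in mode $p$, vectors $b_j$ in mode $q$, and the scalar $1$ in every other mode. The last identity in (1.5) says that this is an expansion of $\mathcal I_e$. The other identities say that its moment vanishes whenever $m_p+m_q\le1$. Now form the product over all edges and apply Lemma 2.2. ∎

## 3. Embeddings That Roughly Double the Rank

We choose $G$ so that (2.5) has very few solutions besides $\mathbf m=\mathbf 1$. The remaining moments are then removed by a second expansion whose length does not depend on the edge sizes.

### 3.1. Even Order

Let $G$ be the cycle $1,2,\dots,d,1$ with all edge sizes equal to $n$. The variables of each mode form an $n\times n$ matrix, and the form of $\mathcal T_G$ is $\operatorname{trace}(X_1\cdots X_d)$.

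**Theorem 3.1.** *If $d\ge4$ is even and $\mathcal A\in\mathbb R^{n^2\times\cdots\times n^2}$ is the tensor of $\operatorname{trace}(X_1\cdots X_d)$, then*

$$
\operatorname{rank}(\mathcal A)=\mu(\mathcal A)=n^d,\qquad \operatorname{srank}(\mathbf{sym}(\mathcal A))\le2(n+2)^d.
$$

*Proof.* The first claim follows from (2.4) with $S$ the set of odd vertices.

The left sides of the $d$ inequalities (2.5) add up to $2d$, so all of them must be equalities. The only solutions are

$$
[1,1,\dots,1,1],\qquad[2,0,\dots,2,0],\qquad[0,2,\dots,0,2].
$$

The $1\times\cdots\times1$ tensor with entry $1$ has the expansion

$$
\tfrac12\;1\circ1\circ\cdots\circ1\;-\;\tfrac12\;(-1)\circ1\circ\cdots\circ1,
$$

whose moments vanish when $m_1$ is even. By Lemma 2.2, its product with the expansion of Lemma 2.3 is a pure expansion of $\mathcal A$. Its length is $2(n+2)^d$, and Lemma 2.1 applies. ∎

### 3.2. Odd Order

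When $d$ is odd we use a complete bipartite graph. The second expansion comes from divided differences.

**Lemma 3.2.** *Suppose $d=2k+1\ge3$, $S=1{:}k$, and $r=\lfloor (d+1)/4\rfloor$. There is an order-$d$ tensor $\mathcal B$ with $\operatorname{rank}(\mathcal B_S)=r$ and with an expansion of length $2r+1$ in which $M_{\mathbf m}=0$ whenever $m_1,\dots,m_k\ge2$.*

*Proof.* For $t=1{:}2r+1$ let $\eta_t=\prod_{t'\ne t}(t-t')^{-1}$, where $t'$ also ranges over $1{:}2r+1$. For an integer $\nu$ set

$$
h(\nu)=\sum_{t=1}^{2r+1}\eta_t\,t^\nu .
$$

This is the divided difference of order $2r$ of the function $z^\nu$. Hence

$$
h(0)=h(1)=\cdots=h(2r-1)=0,\qquad h(-1)=\frac1{(2r+1)!}. \tag{3.1}
$$

Note that $2r-1\le k$. Define $\mathcal B$ by the expansion with weights $w_t=\eta_tt^{-2r}$ and vectors

$$
c_{tq}=
\begin{cases}
t & q=1{:}r,\\
[\,1\ \ t\,]^T & q=r+1{:}2r-1\ \text{ or }\ q=k+1{:}k+r-1,\\
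1&\text{otherwise.}
\end{cases}
$$

The two middle ranges are empty when $r=1$.

Suppose $m_1,\dots,m_k\ge2$. Then $\mathbf m$ uses each mode of $S$ twice and has one further unit, in an arbitrary mode. The doubled modes $1{:}r$ cancel the factor $t^{-2r}$ in the weight. The doubled modes $r+1{:}2r-1$ contribute a power of $t$ with exponent between $0$ and $2r-2$. The further unit contributes exponent $0$ or $1$. Every entry of $M_{\mathbf m}$ is therefore $h(\nu)$ for some $0\le\nu\le2r-1$, and it vanishes by (3.1).

Now take $\mathbf m=\mathbf 1$. After repeated rows and columns are deleted, $\mathcal B_S$ is the Hankel matrix

$$
\big(h(i+j-r)\big)_{i,j=0:r-1}.
$$

By (3.1) it is nonzero on its antidiagonal and zero below it, so it is nonsingular. ∎

**Theorem 3.3.** *Suppose $d=2k+1\ge3$ and $r=\lfloor(d+1)/4\rfloor$. For every $n\ge 1$ there is an order-$d$ tensor $\mathcal A$ with*

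$$
\operatorname{rank}(\mathcal A)\ge\mu(\mathcal A)\ge r\,n^{k(k+1)},\qquad
\operatorname{srank}(\mathbf{sym}(\mathcal A))\le(2r+1)(n+2)^{k(k+1)}.
$$

*Proof.* Let $G$ join each vertex of $S=1{:}k$ to each of the other $k+1$ vertices by an edge of size $n$. Put $\mathcal A=\mathcal B\boxtimes\mathcal T_G$, with $\mathcal B$ from Lemma 3.2. The lower bound follows from (2.3) and (2.4).

Suppose $\mathbf m$ satisfies (2.5), and let $\alpha=\min(m_1,\dots,m_k)$.

- If $\alpha=0$, then the last $k+1$ entries of $\mathbf m$ are all at least $2$. This is impossible, since $2k+2>d$.
- If $\alpha=1$, then all entries are at least $1$, and so $\mathbf m=\mathbf 1$.
- If $\alpha\ge2$, then the moment of the expansion of $\mathcal B$ vanishes.

Thus the product of the expansions in Lemmas 2.3 and 3.2 is pure, and Lemma 2.1 applies. ∎

Letting $n\to\infty$ in Theorems 3.1 and 3.3 gives the upper bounds in (1.3).

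## 4. Lower Bounds

In this section we regard $\mathcal C=\mathbf{sym}(\mathcal A)$ as a symmetric multilinear form on $\mathbb R^N=V_1\oplus\cdots\oplus V_d$, where $V_k=\mathbb R^{n_k}$. Its restriction to $V_1\times\cdots\times V_d$ is $\mathcal A$, and

$$
\mathcal C(x_1,\dots,x_d)=0\quad\text{if two of the arguments lie in the same }V_k. \tag{4.1}
$$

### 4.1. Substitution

We need the standard substitution lemma. See, for example, [1].

**Lemma 4.1.** *Let $F$ be a multilinear form whose first argument ranges over $P\oplus Q$. Suppose that the linear map $y\mapsto F(y,\cdot,\dots,\cdot)$ has rank $\rho$ on $P$. Then there is a linear map $\varphi:Q\to P$ such that the form $F(q+\varphi(q),\cdot,\dots,\cdot)$, $q\in Q$, has rank at most $\operatorname{rank}(F)-\rho$.*

*Proof.* Let $\alpha_1,\alpha_2,\dots$ be the first factors in a shortest expansion of $F$. Their restrictions to $P$ span a space of dimension at least $\rho$, so we may assume that $\alpha_1,\dots,\alpha_\rho$ are independent on $P$. Choose a linear $\varphi$ with $\alpha_j(\varphi(q))=-\alpha_j(q)$ for $j=1{:}\rho$. The substitution annihilates these $\rho$ terms. ∎

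Property (4.1) lets us apply the lemma repeatedly to the same rows of $\mathcal A$. For $d=3$ this is Shitov's argument for symmetrically adjoined slices, as presented in [8, Lemma 3.4].

**Theorem 4.2.** *If $\mathcal A$ has order $d\ge2$, then for every nonempty proper subset $S$ of $1{:}d$ and every mode $k$,*

$$
\operatorname{rank}(\mathbf{sym}(\mathcal A))\ \ge\ \lfloor d/|S|\rfloor\,\operatorname{rank}(\mathcal A_S), \tag{4.2}
$$

$$
\operatorname{rank}(\mathbf{sym}(\mathcal A))\ \ge\ \operatorname{rank}(\mathcal A)+(d-1)\operatorname{rank}(\mathcal A_{(k)}). \tag{4.3}
$$

*Proof.* After relabeling the modes we may take $S=1{:}p$. Put $g=\lfloor d/p\rfloor$ and $\rho=\operatorname{rank}(\mathcal A_S)$. Merge the first $gp$ arguments of $\mathcal C$ into $g$ groups of $p$. This gives a multilinear form $F_0$ with $\operatorname{rank}(F_0)\le\operatorname{rank}(\mathcal C)$. Its first $g$ arguments $y_1,\dots,y_g$ range over

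$$
(\mathbb R^N)^{\otimes p}=P\oplus Q .
$$

Here $P=V_1\otimes\cdots\otimes V_p$, and $Q$ is the sum of all the other products $V_{k_1}\otimes\cdots\otimes V_{k_p}$.

Fix $i$, and consider the map that sends $y_i\in P$ to the resulting form in the other arguments. Its matrix consists of zero columns and copies of all the columns of $\mathcal A_S$, so it has rank $\rho$. By (4.1), when $y_i\in P$ the value of $F_0$ depends only on the $Q$-components of the other $y$'s. The map therefore still has rank $\rho$ if some of those other arguments are restricted to complements of $P$.

We can now apply Lemma 4.1 to $y_1,\dots,y_g$ in turn. At step $i$ we replace $y_i$ by $q_i+\varphi_i(q_i)$ and obtain a form $F_i$ with

$$
\operatorname{rank}(F_i)\le\operatorname{rank}(\mathcal C)-i\rho .
$$

Taking $i=g$ proves (4.2).

For (4.3), let $p=1$ and stop at $F_{d-1}$. Restrict its last argument to $P=V_1$, and restrict $q_i$ to $V_{i+1}$ for $i=1{:}d-1$. By (4.1) the terms $\varphi_i(q_i)$ contribute nothing, and what remains is a transpose of $\mathcal A$. Hence $\operatorname{rank}(F_{d-1})\ge\operatorname{rank}(\mathcal A)$. ∎

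Inequality (4.3) reduces to the lower bound in (1.1) when $d=2$. It also shows that the left half of (1.2) is correct whenever the rank of $\mathcal A$ is attained by a modal unfolding.

Either $S$ or its complement has at most $d/2$ elements, so (4.2) gives

$$
\operatorname{rank}(\mathbf{sym}(\mathcal A))\ge2\mu(\mathcal A).
$$

For $d=3$ it gives $3\mu(\mathcal A)$. Combining these bounds with §3 yields the following.

**Corollary 4.3.** *We have $\gamma_3=3$, and $\gamma_d=2$ for every even $d\ge4$. For such even $d$, the Waring rank of $\operatorname{trace}(X_1\cdots X_d)$, in the entries of $d$ distinct $n\times n$ matrices, lies between $2n^d$ and $2(n+2)^d$.*

By comparison, expanding the trace one monomial at a time takes $2^{d-1}n^d$ powers.

### 4.2. A Parity Obstruction

We next show that the excess of order $1/d$ in Theorem 3.3 cannot be removed from $\gamma_d$. Regard $\mathbb R^s$ as an algebra under the entrywise product. For subspaces $X$ and $L$, let $XL$ be the span of all products $yz$ with $y\in X$ and $z\in L$.

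The next lemma is Petridis's proof of Plünnecke's inequality [10], with dimensions in place of cardinalities. Linear versions of this kind appear in [7].

**Lemma 4.4.** *Let $X$ and $L$ be subspaces of $\mathbb R^s$. Suppose $\dim(XL)=K\dim X$, and $\dim(YL)\ge K\dim Y$ for every subspace $Y\subseteq X$. Then $\dim(XL^j)\le K^j\dim X$ for all $j\ge1$.*

*Proof.* We show by induction on $\dim Z$ that $\dim(ZXL)\le K\dim(ZX)$ for every subspace $Z$. This is clear for $Z=0$. Write $Z=Z'\oplus\mathbb Rz$ and let $Y=\{y\in X: zy\in Z'X\}$.

Multiplication by $z$ maps $X$ onto $ZX/Z'X$ with kernel $Y$. It maps $XL$ onto $ZXL/Z'XL$ with a kernel that contains $YL$. Therefore

$$
\begin{aligned}
\dim(ZXL)&\le\dim(Z'XL)+\dim(XL)-\dim(YL)\\
&\le K\big(\dim(Z'X)+\dim X-\dim Y\big)=K\dim(ZX).
\end{aligned}
$$

The lemma follows by taking $Z=L,L^2,\dots$ in turn. ∎

**Theorem 4.5.** *If $\mathcal A$ has odd order $d\ge3$, then*

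$$
\operatorname{srank}(\mathbf{sym}(\mathcal A))\ge\big(1+2^{1/d}\big)\mu(\mathcal A).
$$

*Proof.* Assume $\mathcal A\ne0$, and let $\mathcal C=\sum_{j=1}^sw_j\,c_j\circ\cdots\circ c_j$ be a shortest symmetric expansion. Choose $x_0$ with $c_j^Tx_0\ne0$ for all $j$. Rescale the $c_j$ and the $w_j$ so that $c_j^Tx_0=1$.

For $x\in\mathbb R^N$ put $\hat x=[\,c_1^Tx,\dots,c_s^Tx\,]^T$. The bilinear form $\langle y,z\rangle=\sum_jw_jy_jz_j$ on $\mathbb R^s$ is nondegenerate, and

$$
\mathcal C(x_1,\dots,x_d)=\langle\hat x_1\cdots\hat x_d,\mathbf 1\rangle .
$$

Let $L$ and $L_k$ be the images of $\mathbb R^N$ and $V_k$ under $x\mapsto\hat x$. Since $\mathbf 1=\hat x_0\in L$, we have $L\subseteq L^2\subseteq\cdots\subseteq L^d$.

Put $\rho=\mu(\mathcal A)$. Because $d$ is odd, we can choose $S$ with $\operatorname{rank}(\mathcal A_S)=\rho$ and $2|S|+1\le d$. Let $D_0=\prod_{k\in S}L_k$. Evaluate $\mathcal C$ at two vectors from each $V_k$ with $k\in S$, one arbitrary vector, and $d-2|S|-1$ copies of $x_0$. By (4.1) the result is zero, so

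$$
\langle D_0,\,D_0L\rangle=0. \tag{4.4}
$$

On the other hand, the pairing between $D_0$ and $\prod_{k\notin S}L_k\subseteq L^d$ has rank $\rho$, because its matrix on the natural spanning sets is $\mathcal A_S$. Hence $D_0$ has a subspace $D$ of dimension $\rho$ in which no nonzero vector is orthogonal to $L^d$.

Choose a nonzero subspace $X\subseteq D$ that minimizes $K=\dim(XL)/\dim X$. By (4.4), $DL$ lies in the orthogonal complement of $D$. Thus

$$
s\ge\dim D+\dim(DL)\ge(1+K)\rho. \tag{4.5}
$$

It remains to bound $K$ from below. Choose $y\in X$ whose support contains the support of every vector in $X$. Define a linear map

$$
\theta:yL^d\to X^*,\qquad\theta(yz)=\langle\,\cdot\,,z\rangle .
$$

It is well defined, since $yz=0$ implies $Xz=0$. It is onto, since no nonzero vector of $X$ is orthogonal to $L^d$. Its kernel contains $yX$, because $X\subseteq L^d$ and $\langle X,X\rangle=0$ by (4.4). Finally, $\dim(yX)=\dim X$ by the choice of $y$. These facts and Lemma 4.4 give

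$$
2\dim X\le\dim(yL^d)\le\dim(XL^d)\le K^d\dim X .
$$

Hence $K\ge2^{1/d}$, and the theorem follows from (4.5). ∎

This completes the proof of (1.3). In particular,

$$
2+\frac{\ln2}{d}\le\gamma_d\le2+\frac4{d-1}\qquad(d\ge3\text{ odd}).
$$

## 5. Third-Order Tensors

Since $\gamma_3=3$, a third-order counterexample to (1.2) must have rank larger than that of any unfolding. We obtain one by adjoining rank-one slices to a core tensor $\mathcal T$ in general position.

Each adjoined slice adds one to the lower bound for the rank and costs three cubes. Together the slices also absorb cross terms from the core, so that each rank-one term of the core costs only two cubes.

### 5.1. The Construction

Let $m$ be even and let $\mathcal T\in\mathbb R^{m\times n\times n}$. Below, $i$ ranges over $1{:}m$ and $j,k,l$ range over $1{:}n$. The variables of the three modes are

$$
u_1=(x_i,\ x_i',\ x_i''),\qquad u_2=(y_j,\ p_{ik}),\qquad u_3=(z_k,\ q_{ij}).
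$$

Define $\mathcal A\in\mathbb R^{3m\times(m+1)n\times(m+1)n}$ by

$$
f_{\mathcal A}=\sum_{i,j,k}\mathcal T(i,j,k)\,x_iy_jz_k+\sum_{i,k}(x_i'-kx_i)\,p_{ik}\,z_k+\sum_{i,j}(x_i''-jx_i)\,y_j\,q_{ij}. \tag{5.1}
$$

**Lemma 5.1.** *For every $\mathcal T$, the tensor (5.1) satisfies*

$$
\operatorname{srank}(\mathbf{sym}(\mathcal A))\le2\operatorname{rank}(\mathcal T)+6mn+6n+\tfrac92m(3m+1).
$$

*Proof.* Let $\ell_1,\dots,\ell_M$ be the following linear forms:

- the $2mn$ forms $x_i'-kx_i+z_k$ and $x_i''-jx_i+y_j$;
- the $2n$ forms $y_j$ and $z_k$;
- the $3m$ mode-1 variables and the sums of two distinct ones.

Thus $M=2mn+2n+\tfrac32m(3m+1)$. Let $J$ be the space of cubics $\sum_\nu\ell_\nu^2h_\nu$, where the $h_\nu$ are arbitrary linear forms in all the variables. Because

$$
6\ell^2h=(h+\ell)^3+(h-\ell)^3-2h^3,
$$

every member of $J$ has Waring rank at most $3M$.

The span of the $\ell_\nu^2$ contains all quadratic forms in the mode-1 variables, as well as $y_j^2$ and $z_k^2$. It therefore contains $(x_i'-kx_i)z_k$ and $(x_i''-jx_i)y_j$. In particular, the last two sums in (5.1) belong to $J$.

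For $k\ne l$, the identity

$$
(l-k)\,x_iz_kz_l=z_l\cdot(x_i'-kx_i)z_k-z_k\cdot(x_i'-lx_i)z_l
$$

shows that $x_iz_kz_l\in J$. Also $x_iz_k^2\in J$. In the same way, $x_iy_jy_l\in J$ for all $j$ and $l$.

Now let $a$, $b$, and $c$ be linear forms in the $x_i$, the $y_j$, and the $z_k$, respectively. Then

$$
(a+b+c)^3-(b+c)^3-6abc=3ab^2+3ac^2+a^2(a+3b+3c)\in J.
$$

Apply this to each term of a shortest expansion of $\mathcal T$. It follows that $f_{\mathcal A}$ is a combination of $2\operatorname{rank}(\mathcal T)$ cubes plus a member of $J$. ∎

### 5.2. The Choice of the Core

We must check that the adjoined slices do not absorb the core itself.

**Lemma 5.2.** *There is a $\mathcal T$ with $\operatorname{rank}(\mathcal T)\le mn/2$ for which the tensor (5.1) satisfies*

$$
\operatorname{rank}(\mathcal A)\ge2mn+\frac{mn^2}{3m+2n}.
$$

*Proof.* For the moment let $\mathcal T$ be arbitrary. The coefficients $(x_i'-kx_i)z_k$ of the $mn$ variables $p_{ik}$ are linearly independent. By Lemma 4.1, we can replace the $p_{ik}$ by linear forms $P_{ik}(y)$ and lower the rank by at least $mn$.

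The coefficients of the $q_{ij}$ are unchanged by this, and they too are independent. A second application replaces the $q_{ij}$ by linear forms $Q_{ij}(z)$. We obtain a tensor $\mathcal F\in\mathbb R^{3m\times n\times n}$ with

$$
\operatorname{rank}(\mathcal F)\le\operatorname{rank}(\mathcal A)-2mn \tag{5.2}
$$

and

$$
f_{\mathcal F}=f_{\mathcal T}+\sum_{i,k}(x_i'-kx_i)P_{ik}(y)z_k+\sum_{i,j}(x_i''-jx_i)y_jQ_{ij}(z).
$$

Define a linear map $\Lambda:\mathbb R^{3m\times n\times n}\to\mathbb R^{m\times n\times n}$ by

$$
\Lambda(\mathcal F)(i,j,k)=\mathcal F(i,j,k)+k\,\mathcal F(m+i,j,k)+j\,\mathcal F(2m+i,j,k).
$$

This map does not depend on $\mathcal T$. It annihilates the tensors of $(x_i'-kx_i)y_jz_k$ and $(x_i''-jx_i)y_jz_k$. Therefore $\Lambda(\mathcal F)=\mathcal T$, whatever the substitutions were.

The tensors in $\mathbb R^{3m\times n\times n}$ of rank at most $\rho$ form the image of a polynomial map in $\rho(3m+2n)$ variables. If this number is less than $mn^2$, then their image under $\Lambda$ has measure zero. For almost every $\mathcal T$, it follows that every $\mathcal F$ with $\Lambda(\mathcal F)=\mathcal T$ has rank at least $mn^2/(3m+2n)$. By (5.2), the stated lower bound holds for almost every $\mathcal T$.

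Finally, split the $m$ slices $\mathcal T(i,:,:)$ into $m/2$ pairs. Consider those $\mathcal T$ for which, in each pair $(T_1,T_2)$, the matrix $T_1$ is invertible and $T_1^{-1}T_2$ has $n$ distinct real eigenvalues. They form a nonempty open set. Each such pair can be diagonalized by a single equivalence transformation, so it is a $2\times n\times n$ tensor of rank at most $n$. Hence $\operatorname{rank}(\mathcal T)\le mn/2$ on this open set. Almost every member of the set has both required properties. ∎

The two lemmas give the main result of this section.

**Theorem 5.3.** *For every even $m\ge 2$ and every $n\ge 1$ there is an $\mathcal A\in\mathbb R^{3m\times(m+1)n\times(m+1)n}$ with*

$$
\operatorname{rank}(\mathcal A)\ge2mn+\frac{mn^2}{3m+2n},\qquad
\operatorname{srank}(\mathbf{sym}(\mathcal A))\le7mn+6n+\tfrac92m(3m+1).
$$

*Consequently $c_3\le14/5$.*

*Proof.* Apply Lemma 5.1 to the core from Lemma 5.2. If $n=m^2$ and $m\to\infty$, then the two bounds are $(5/2+o(1))mn$ and $(7+o(1))mn$. ∎

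**Example.** For $m=20$ and $n=2000$ we get

$$
\operatorname{rank}(\mathbf{sym}(\mathcal A))\le297490<299115\le3\operatorname{rank}(\mathcal A).
$$

## 6. Border Rank and the Symmetric Embedding

The border rank $\underline{\operatorname{rank}}(\mathcal A)$ is the least $s$ such that $\mathcal A$ is a limit of tensors of rank at most $s$. The border symmetric rank $\underline{\operatorname{srank}}$ is defined in the same way. Applying Lemma 2.3 to a star gives bounds that hold for every tensor.

**Theorem 6.1.** *If $d\ge3$ and $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$, then*

$$
\underline{\operatorname{srank}}(\mathbf{sym}(\mathcal A))\le\prod_{k=1}^{d-1}(n_k+2),\qquad
\operatorname{srank}(\mathbf{sym}(\mathcal A))\le d\prod_{k=1}^{d-1}(n_k+2).
$$

*Proof.* Let $G$ have the edges $\{k,d\}$ of size $n_k$, for $k=1{:}d-1$. The form of $\mathcal T_G$ is

$$
f=\sum u_1(i_1)\cdots u_{d-1}(i_{d-1})\,u_d(i_1,\dots,i_{d-1}).
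$$

We get $f_{\mathcal A}$ from $f$ by substituting linear forms for the mode-$d$ variables. It is therefore enough to prove the bounds for $f$.

Suppose $\mathbf m$ satisfies (2.5). If $m_d=0$, then the entries of $\mathbf m$ sum to at least $2(d-1)>d$, which is impossible. If $m_d=1$, then $\mathbf m=\mathbf 1$.

Apply (2.2) to the expansion of Lemma 2.3, with $u_d$ replaced by $\tau u_d$. This gives

$$
\sum_{j=1}^sw_j\big(c_{j1}^Tu_1+\cdots+c_{j,d-1}^Tu_{d-1}+\tau c_{jd}^Tu_d\big)^d=\tau\,g(\tau),\qquad s=\prod_{k<d}(n_k+2).
$$

Here $g$ is a polynomial in $\tau$ of degree at most $d-1$, whose coefficients are forms in $x$, and $g(0)=d!\,f$. For $\tau\ne0$, the form $g(\tau)$ has Waring rank at most $s$. Letting $\tau\to0$ proves the first bound. Interpolating $g(0)$ from $d$ nonzero values of $\tau$ proves the second. ∎

**Corollary 6.2.** *If $d\ge3$, then for almost every order-$d$ tensor $\mathcal A\in\mathbb R^{n\times\cdots\times n\times t}$,*

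$$
1\le\frac{\underline{\operatorname{rank}}(\mathbf{sym}(\mathcal A))}{\underline{\operatorname{rank}}(\mathcal A)}
\le\frac{\underline{\operatorname{srank}}(\mathbf{sym}(\mathcal A))}{\underline{\operatorname{rank}}(\mathcal A)}
\le\Big(1+\frac2n\Big)^{d-1}\Big(1+\frac{(d-1)n}{t}\Big).
$$

*In particular, both ratios have infimum $1$ over the nonzero tensors of order $d$.*

*Proof.* The first two inequalities hold for every nonzero tensor, since $\mathcal A$ is a block of $\mathbf{sym}(\mathcal A)$ and rank never exceeds symmetric rank.

The tensors of rank at most $\rho$ form a semialgebraic set of dimension at most $\rho((d-1)n+t)$. Its closure has the same dimension. Hence almost every $\mathcal A$ satisfies

$$
\underline{\operatorname{rank}}(\mathcal A)\ge\frac{n^{d-1}t}{(d-1)n+t}. \tag{6.1}
$$

Combining this with Theorem 6.1 gives the last inequality. For the infimum, take $t=n^2$ and let $n\to\infty$. ∎

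Theorem 6.1 also has two consequences for exact rank.

First, suppose $\mathcal A\in\mathbb R^{n\times\cdots\times n\times t}$ and $\operatorname{rank}(\mathcal A_{(d)})=n^{d-1}$. Then $\operatorname{rank}(\mathcal A)=n^{d-1}$, and the rank of $\mathbf{sym}(\mathcal A)$ lies between $dn^{d-1}$ and $d(n+2)^{d-1}$. Thus (4.3) is asymptotically sharp.

Second, take $t=n$ in (6.1). For almost every $n\times\cdots\times n$ tensor, the embedding multiplies the rank by at most $d^2(1+2/n)^{d-1}$. This is smaller than the worst-case factor $2^{d-1}$ when $d\ge7$ and $n$ is large.

## 7. Conclusions

The number of copies of $\mathcal A$ in $\mathbf{sym}(\mathcal A)$ is a poor guide to its rank. In every even order the $d!$ copies can be obtained for about the price of two, and this is optimal among tensors whose rank is attained by an unfolding. In odd order, the best ratio of symmetric rank to unfolding rank exceeds two by an amount of order $1/d$. For border rank and $d\ge 3$, the embedding is asymptotically free for almost all large tensors that have one mode much longer than the others.

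The exact value of $c_d$ remains open for every $d\ge3$, and our only lower bound is $c_d\ge1$. Is there a tensor with $\operatorname{rank}(\mathbf{sym}(\mathcal A))<2\operatorname{rank}(\mathcal A)$? By Theorem 4.2, its rank would have to be established by something other than an unfolding, as in §5.
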